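\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand\defn{\textit}
\newcommand\mat{\mathbf}
\newcommand\av[1]{\langle#1\rangle}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cM{\mathcal{M}}
\newcommand\cV{\mathcal{V}}
\newcommand\cW{\mathcal{W}}

\begin{document}

\title{Optimal spectra of bounded-degree networks with arbitrary tree-like structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the extreme eigenvalues of a large network can be when its local structure is prescribed. The structure may be any unimodular random tree with bounded degrees and finitely many vertex labels. It imposes two lower bounds, one from the band edge of the tree and one from a mean operator acting on functions of a vertex's neighborhood. We prove that the larger of the two is attained, in the limit of large size, by a sequence of simple graphs with the prescribed structure. This holds for the second adjacency eigenvalue and for the top eigenvalue and the norm of the modularity matrix and its normalized version, each taken separately. The result decides which such trees are limits of expanders. It also expresses the optimum for any bounded degree distribution as a minimum over trees, computable to any accuracy if the distribution is rational. When a rational distribution is scaled to large degrees along suitable multiples, the optimal modularity norm is asymptotic to the band edge found by Nadakuditi and Newman.
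\end{abstract}

\maketitle

\section{Introduction}
Much of the large-scale behavior of a network is controlled by a few extreme eigenvalues. They bound the mixing time of a random walk, the narrowness of bottlenecks, and the strength of any division into communities~\cite{HLW,Newman06}. What we know about a network, on the other hand, is often local: its degrees, the correlations between the degrees of neighbors, or more generally the frequencies with which different neighborhoods occur. One would like to know exactly what such information implies about the eigenvalues.

Nadakuditi and Newman~\cite{NN} addressed this question for random graphs with given large expected degrees. They split the adjacency matrix into its average and a fluctuation. The average produces an isolated eigenvalue. The fluctuation produces a band, described by a free convolution (see also~\cite{DLZ}), together with eigenvalues localized on any hubs. A calculation for one ensemble, however, does not tell us which spectral features are forced by the local structure and which could be removed by wiring the network differently.

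In this paper we settle that question for the extreme eigenvalues, for every tree-like local structure with bounded degrees and finitely many labels. There are two obstructions: (1)~the spectral radius of the infinite tree, which accounts for the band and the hubs; and (2)~the spectrum of a mean operator, which takes the place of the average matrix. We show that there is no third. For each of five standard spectral quantities we construct arbitrarily large simple graphs that have the given structure in the limit and attain the larger of the two bounds. No independence or finite range of correlation is assumed, and the degrees need not be large. We then deduce the optimum for a given bounded degree distribution.

Several special cases are known. For unlabeled regular graphs the lower bound is that of Alon and Boppana~\cite{Nilli}. Friedman~\cite{Friedman} showed that it is attained asymptotically, and graphs that meet it with no error term are now known to exist in every degree~\cite{HMY,OpenAI}. For the covers of a fixed finite graph the lower bound is due to Greenberg~\cite{Greenberg}, and matching constructions were given by Marcus, Spielman, and Srivastava~\cite{MSS} and by Bordenave and Collins~\cite{BC}. For a degree sequence of mean $c\ge2$ there is a multigraph whose second normalized eigenvalue is at most $2\sqrt{c-1}/c$ (see Theorem~4.1 of~\cite{DM} and the reference given there).

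For general random trees, it is known that unimodularity suffices for approximation by finite graphs~\cite{Bowen,Elek,BLS,BCap}, but those results do not bound the extreme eigenvalues. On the infinite side, Jard\'on-S\'anchez and T\'oth~\cite{JT}, extending~\cite{BSV}, showed that the Bernoulli graphing of a unimodular graph is Ramanujan relative to its ``skeleton'' Markov chain, which is the normalized form of our mean operator. Our theorem is a counterpart for finite graphs. Its proof uses the colored stubs of~\cite{Bowen,Elek,BCap} and a barrier argument in the style of Batson, Spielman, and Srivastava~\cite{BSS}. (For other constructions guided by free probability see~\cite{WLZ}.) The main new ingredient is to match neighborhoods to a random depth, whose distribution is read off from the resolvent of the tree.

\section{The model}
\label{sec:model}
A network is a simple graph with $n$ vertices, $m$ edges, and degrees $1\le k_i\le\Delta$, where $\Delta$ is fixed. Each vertex has a label from a fixed finite set. The label includes the degree and may contain other information, such as membership of a community. Let $\mat A$ be the adjacency matrix and $\mat D$ the diagonal matrix of degrees. The modularity matrix and its normalized version are
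\begin{equation}
\mat B=\mat A-\frac{\mat k\mat k^T}{2m},\qquad
\widetilde{\mat B}=\mat D^{-1/2}\mat B\mat D^{-1/2}.
\end{equation}
The eigenvalues of $\widetilde{\mat B}$ are those of the random walk, with the trivial eigenvalue~1 replaced by~0. We number eigenvalues from the top, and write $\Lambda(G)$ for any one of
\begin{equation}
\lambda_2(\mat A),\quad \lambda_1(\mat B),\quad \|\mat B\|,\quad
\lambda_1(\widetilde{\mat B}),\quad \|\widetilde{\mat B}\|.
\label{eq:five}
\end{equation}

The \defn{unfolding} of a network at a vertex is the labeled rooted tree of non-backtracking walks from that vertex, or universal cover. Let $\mu$ be a probability distribution on isomorphism classes of labeled rooted trees $(T,o)$. We write $G_n\to\mu$ if the sizes of the networks tend to infinity and, for each $r$, the ball of radius $r$ in the unfolding at a uniformly random vertex converges in distribution to the ball of radius $r$ under $\mu$. For networks with few short cycles this is ordinary local convergence.

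Define a measure $\mu_e$ on trees with a distinguished oriented edge by
\begin{equation}
\int\phi\,\mathrm d\mu_e=\int\sum_{v\sim o}\phi(T,o,v)\,\mathrm d\mu .
\end{equation}
Its total mass is the mean degree $c$. The distribution $\mu$ is \defn{unimodular} if $\mu_e$ is invariant under reversal of the edge~\cite{AL}. Every limit of networks is unimodular, since each edge is counted once from each end.

Consider the real Hilbert spaces $\cV=L^2(\mu)$ and $\cE=L^2(\mu_e)$. Let $\cM$ be edge reversal on $\cE$ and define $\cW:\cV\to\cE$ by $(\cW f)(T,o,v)=f(T,o)$, so that $\cW^*$ sums over the neighbors of the root. The \defn{mean operator} is the self-adjoint operator $\cA=\cW^*\cM\cW$, that is,
\begin{equation}
(\cA f)(T,o)=\sum_{v\sim o}f(T,v).
\end{equation}
With $k\in\cV$ the degree of the root, we put $\cB=\cA-kk^*/c$ and $\widetilde\cB=k^{-1/2}\cB k^{-1/2}$. A function is \defn{local} if it depends only on a ball of finite radius. Local functions are dense in $\cV$.

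Let $\Lambda_{\rm mean}(\mu)$ be the chosen quantity in~\eqref{eq:five}, evaluated for $\cA$, $\cB$, or $\widetilde\cB$. Here $\lambda_j$ is the supremum, over subspaces of dimension $j$, of the least Rayleigh quotient, and is $-\infty$ if there is no such subspace. Let $\mat A_T$ be the adjacency operator on $\ell^2(T)$. Let $\rho(\mu)$ be the essential supremum of $\|\mat A_T\|$ in the first three cases of~\eqref{eq:five} and of $\|\mat D^{-1/2}\mat A_T\mat D^{-1/2}\|$ in the last two. Finally, set
\begin{equation}
\Lambda(\mu)=\max\{\rho(\mu),\Lambda_{\rm mean}(\mu)\}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\mu$ be a unimodular random tree with degrees between 1 and $\Delta$ and finitely many labels, and let $\Lambda$ be one of the quantities~\eqref{eq:five}.

(a) If $G_n\to\mu$ then $\liminf\Lambda(G_n)\ge\Lambda(\mu)$.

(b) There is a sequence of simple graphs $G_n\to\mu$, with girth tending to infinity, such that $\Lambda(G_n)\to\Lambda(\mu)$.
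\end{theorem}

For example, taking $\Lambda=\lambda_1(\widetilde{\mat B})$, we see that $\mu$ is a local limit of expanders if and only if $\rho(\mu)<1$ and $\lambda_1(\widetilde\cB)<1$. Taking $\Lambda=\|\mat B\|$, we see that an invariant random labeling of the $d$-regular tree is a limit of labelings of asymptotically Ramanujan graphs if and only if $\|\cB\|\le2\sqrt{d-1}$.

Two conventions let us treat all five cases together. Given a number $z$, we put $Z=z$ in the first three cases and $Z=zk$ in the last two, and regard $Z$ as a diagonal operator. A statement containing $\pm$ or $\mp$ is meant for both signs when $\Lambda$ is a norm, and for the upper sign alone otherwise. The symbols $\succeq$ and $\succ$ denote the order on quadratic forms.

\section{Lower bound on the spectrum}
\label{sec:lower}
Part (a) follows from standard test vector arguments. For a local function $f$, let $\mat f$ be the vector whose $i$th element is the value of $f$ on the unfolding at $i$. Then $\mat f^T\mat f/n$, $\mat f^T\mat A\mat f/n$, and $\mat k^T\mat f/n$ are averages of local functions, and converge to $\|f\|^2$, $\av{f,\cA f}$, and $\av{k,f}$. Also $2m/n\to c$. We use $k^{-1/2}f$ in the normalized cases and a two-dimensional space of local functions for $\lambda_2$. By density, $\liminf\Lambda(G_n)\ge\Lambda_{\rm mean}(\mu)$.

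Now let $z<\rho(\mu)$. Some ball of positive probability supports a vector $\mat x\ge0$ with $\mat x^T\mat A_T\mat x>\mat x^TZ\mat x$. For large $n$ this ball occurs in the unfolding at a positive fraction of the vertices. Choose one occurrence, and let $\bar x_i$ be the Euclidean norm of $\mat x$ on the tree vertices lying above vertex $i$. The tree edges above any edge of the network form a matching, so the Cauchy--Schwarz inequality gives
\begin{equation}
\bar{\mat x}^T\mat A\bar{\mat x}\ge\mat x^T\mat A_T\mat x>\mat x^TZ\mat x=\bar{\mat x}^TZ\bar{\mat x}.
\end{equation}
The support of $\bar{\mat x}$ has bounded size, so $(\mat k^T\bar{\mat x})^2/2m\to0$. For $\lambda_2$ we use two occurrences far apart. Thus $\liminf\Lambda(G_n)\ge z$, which proves (a).

\section{Networks with colored stubs}
\label{sec:stubs}
We prove (b) in two stages. In this section we give a finite criterion under which stubs (half-edges) of several colors can be joined into a network with a prescribed spectral bound. In Section~\ref{sec:depth} we choose colors that reproduce $\mu$ and meet the criterion.

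Take a finite set of colors, grouped in pairs $a\ne\bar a$, with numbers $\sigma_a>0$ such that $\sigma_a\sigma_{\bar a}<1$. Take also a finite set of vertex types $\tau$ with positive probabilities $\nu(\tau)$, and denote averages over $\nu$ by $\av{\ldots}$. A vertex of type $\tau$ has $k_a(\tau)$ stubs of color $a$, between 1 and $\Delta$ in total, and carries real numbers $Z(\tau)$ and $b(\tau)$, which in this section are arbitrary. A stub of color $a$ may be joined only to one of color $\bar a$, so we require that $c_a=\av{k_a}$ satisfy $c_a=c_{\bar a}>0$. Put
\begin{equation}
\gamma=Z-\sum_ak_a\sigma_a,\qquad
y_a=\frac{\sigma_{\bar a}}{1-\sigma_a\sigma_{\bar a}}.
\end{equation}
We call these data a \defn{blueprint} if two conditions hold. The first is
\begin{equation}
\gamma(\tau)+\sigma_a>1/\sigma_{\bar a}\quad\text{whenever }k_a(\tau)>0,
\label{eq:C1}
\end{equation}
or equivalently $\gamma(\tau)>1/y_a$. The second is that, for every nonzero function $f$ of the type,
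\begin{equation}
\av{\gamma f^2}+\sum_ac_a\bigl(\sigma_af_a^2\mp f_af_{\bar a}\bigr)\pm\av{bf}^2>0,
\label{eq:C2}
\end{equation}
where $f_a=\av{k_af}/c_a$.

\begin{proposition}
\label{prop:build}
Given a blueprint and $\epsilon>0$, there are arbitrarily large simple graphs built from its types, with all stubs joined according to color, that have girth greater than $1/\epsilon$, have type frequencies within $\epsilon$ of $\nu$, and satisfy
\begin{equation}
Z\mp\bigl(\mat A-\mat b\mat b^T/n\bigr)\succeq-\epsilon .
\end{equation}
\end{proposition}

The equations $c_a=c_{\bar a}$ are linear in $\nu$ with integer coefficients, and~\eqref{eq:C2} is an open condition. We may therefore assume that $\nu$ is rational, and take exactly $n\nu(\tau)$ vertices of type $\tau$. The proof uses large constants $Q$ and $w$ and a small rational constant $\beta$, all fixed before $n\to\infty$. We take $n$ such that all the numbers $\beta c_an$ are integers.

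\subsection{Finite trees}
\label{sec:trees}
Consider a finite rooted tree whose edges respect the colors. Form the matrix $Z\mp\mat A$ on it. For any selection of the stubs not used in the tree, subtract the corresponding numbers $\sigma_a$ from the diagonal entries of their vertices. We say that these stubs are \defn{loaded}.

Perform Gaussian elimination from the leaves to the root. We claim that a child attached to a stub of color $a$ lowers the diagonal entry of its parent by less than $\sigma_a$. Indeed, by induction the pivot at the child is at least $\gamma+\sigma_{\bar a}$, which exceeds $1/\sigma_a$ by~\eqref{eq:C1}. It follows that the matrix is positive definite and that the pivot at the root is at least $\gamma$. If the root has a stub of color $a$ that is neither used nor loaded, its pivot exceeds $1/\sigma_{\bar a}$.

The root entry of the inverse matrix is the reciprocal of this pivot, and the quadratic form is at least the pivot times the square of the root coordinate.

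\subsection{The resolvent of a partial network}
Suppose that some stubs have been joined, forming a graph $H$. Let $U_a$ be the set of free stubs of color $a$, and $N_a=N_{\bar a}\ge2$ its size. Let $\mat W$ be the incidence matrix with a row for each free stub and a column for each vertex. On the space indexed by free stubs, let $\boldsymbol\Sigma$ multiply by $\sigma_a$ on $U_a$, let $\boldsymbol\Pi$ subtract the mean on each $U_a$, and let $\overline{\mat M}$ have entries $1/N_a$ between $U_a$ and $U_{\bar a}$ and zeros elsewhere. For a shift $\theta\ge0$ define
\begin{align}
\mat Y_\pm&=Z+\theta\mp\bigl(\mat A_H-\mat b\mat b^T/n\bigr)\nonumber\\
&\qquad-\mat W^T\bigl(\pm\overline{\mat M}+\boldsymbol\Sigma\boldsymbol\Pi\bigr)\mat W,
\label{eq:Y}
\end{align}
and $\mat R_\pm=\mat Y_\pm^{-1}$. The missing edges are represented here by their average $\overline{\mat M}$ and by a self-energy for their fluctuations.

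Initially $H$ is empty and $\theta=0$. Vectors that are constant on types form an invariant subspace, on which the quadratic form of $\mat Y_\pm$ is $n$ times the left-hand side of~\eqref{eq:C2}. On its orthogonal complement $\mat Y_\pm$ is multiplication by $\gamma>0$. So $\mat Y_\pm\succ0$, and the potential
\begin{equation}
\Phi=\sum_\pm\tr\mat R_\pm
\end{equation}
starts at a value at most $C_0n$, where $C_0$ depends only on the blueprint.

For a free stub $u$, let $\mat e_u$ be its coordinate vector and put
\begin{equation}
\mat n_u=\frac{\boldsymbol\Pi\mat e_u}{|\boldsymbol\Pi\mat e_u|},\qquad \mat g_u=\mat W^T\mat n_u .
\end{equation}
Since $|\boldsymbol\Pi\mat e_u|^2=1-1/N_a$ on $U_a$, we have
\begin{equation}
\sum_{u\in U_a}\mat g_u=0,\qquad\sum_u\mat g_u\mat g_u^T\preceq2\Delta .
\label{eq:g}
\end{equation}

Now join $u\in U_a$ to $v\in U_{\bar a}$. The projection $\boldsymbol\Pi$ loses $\mat n_u\mat n_u^T+\mat n_v\mat n_v^T$. The new edge and the new $\overline{\mat M}$ together exceed the old $\overline{\mat M}$ by $\mat n_u\mat n_v^T+\mat n_v\mat n_u^T$. To see both facts, note that $\mat e_u$ and the unit constant vector on $U_a\setminus\{u\}$ are obtained by a plane rotation from $\mat n_u$ and the unit constant vector on $U_a$, and that the same rotation applies to $v$. Dropping the sign subscript, the new matrix is therefore $\mat Y'=\mat Y-\mat V\boldsymbol\Omega^{-1}\mat V^T$, where $\mat V=(\mat g_u,\mat g_v)$ and
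\begin{equation}
\boldsymbol\Omega=-\begin{pmatrix}\sigma_a&\mp1\\\mp1&\sigma_{\bar a}\end{pmatrix}^{-1}
=\begin{pmatrix}y_a&\pm1/\zeta\\\pm1/\zeta&y_{\bar a}\end{pmatrix},
\end{equation}
with $\zeta=1-\sigma_a\sigma_{\bar a}$.

Suppose that $\mat Y\succ0$ and
\begin{equation}
\mat V^T\mat R\mat V\preceq\operatorname{diag}(y_a,y_{\bar a}).
\label{eq:adm}
\end{equation}
Then $\boldsymbol\Omega_1=\boldsymbol\Omega-\mat V^T\mat R\mat V$ satisfies $\boldsymbol\Omega_0\preceq\boldsymbol\Omega_1\preceq\boldsymbol\Omega$, where $\boldsymbol\Omega_0$ is the off-diagonal part of $\boldsymbol\Omega$. Both $\boldsymbol\Omega_0$ and $\boldsymbol\Omega$ have one positive and one negative eigenvalue, and hence so does every matrix between them. Counting the signs of the eigenvalues of
\[
\begin{pmatrix}\mat Y&\mat V\\\mat V^T&\boldsymbol\Omega\end{pmatrix}
\]
with each of its two Schur complements shows that $\mat Y'\succ0$. The segment from $\boldsymbol\Omega_0$ to $\boldsymbol\Omega_1$ contains no singular matrix, so differentiating the inverse along it gives $\boldsymbol\Omega_1^{-1}\preceq\boldsymbol\Omega_0^{-1}$. The identity $\mat R'=\mat R+\mat R\mat V\boldsymbol\Omega_1^{-1}\mat V^T\mat R$ then yields
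\begin{equation}
\tr\mat R'-\tr\mat R\le\pm2\zeta\,\mat g_u^T\mat R^2\mat g_v .
\label{eq:step}
\end{equation}
By~\eqref{eq:g}, the right-hand side sums to zero over $U_a\times U_{\bar a}$, for either sign.

\subsection{Adding most of the edges}
Call a pair $(u,v)\in U_a\times U_{\bar a}$ \defn{admissible} if~\eqref{eq:adm} holds for each sign in use and the distance between the two stubs in $H$ exceeds $\log\log n$. Suppose that $H$ has girth greater than $\log\log n$, that $N_a\ge\beta c_an$ for all $a$, that $\theta$ is bounded by a constant, and that
\begin{equation}
\mat Y_\pm\succ0,\qquad\sum_\pm\tr\mat R_\pm^2\le Qn .
\label{eq:Q}
\end{equation}
We claim that only $o(n^2)$ pairs are inadmissible, uniformly over all such states.

By~\eqref{eq:C1} there is a constant $\kappa>0$ such that $1/\gamma(\tau)\le y_a-3\kappa$ whenever $k_a(\tau)>0$. Let $\mat Y_0=Z+\theta\mp\mat A_H-\mat W^T\boldsymbol\Sigma\mat W$, which differs from $\mat Y$ by a matrix of bounded rank, and let the constant $C$ bound the norms of both. For $0<\xi<\kappa$ choose a polynomial $S$ with $|S(x)-1/(x+\xi)|\le\xi$ on $[0,C]$. Then $|1/x-S(x)|\le\xi(1+x^{-2})$ on $(0,C]$, so
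\begin{equation}
\sum_u\bigl|\mat g_u^T[\mat R-S(\mat Y)]\mat g_u\bigr|\le2\Delta(1+Q)\xi n .
\label{eq:poly}
\end{equation}
If $i(u)$ is the vertex of $u$, then $\mat g_u$ is within $\Ord(n^{-1/2})$ of the coordinate vector of $i(u)$. Moreover $S(\mat Y)-S(\mat Y_0)$ has bounded rank and norm. Hence
\begin{equation}
\sum_u\bigl|\mat g_u^TS(\mat Y)\mat g_u-S(\mat Y_0)_{i(u)i(u)}\bigr|=o(n).
\label{eq:local}
\end{equation}

The entry $S(\mat Y_0)_{ii}$ is unchanged if $\mat Y_0$ is restricted to the ball of radius $\deg S$ about $i$. For large $n$ this ball is a tree with its free stubs loaded. By Section~\ref{sec:trees} the entry is at most $1/\gamma+\xi$, which is less than $y_a-2\kappa$ when $i=i(u)$ and $u\in U_a$. Since $\xi$ can be arbitrarily small, Eqs.~\eqref{eq:poly} and~\eqref{eq:local} show that $\mat g_u^T\mat R\mat g_u\le y_a-\kappa$ for all but $o(n)$ stubs of each color $a$. For the off-diagonal entries,
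\begin{equation}
\sum_{u,v}(\mat g_u^T\mat R\mat g_v)^2\le4\Delta^2Qn,
\end{equation}
so only $\Ord(n)$ of them exceed $\kappa$ in magnitude. The distance condition excludes $o(n^2)$ pairs. This proves the claim.

The sum of~\eqref{eq:step} over all pairs vanishes on the right, and the set $X$ of inadmissible pairs contributes little to it:
\begin{equation}
\sum_X|\mat g_u^T\mat R^2\mat g_v|\le|X|^{1/2}\sum_u|\mat R\mat g_u|^2=o(n^2).
\end{equation}
Thus joining a uniformly random admissible pair increases $\Phi$ by at most $o(1)$ in expectation.

We now run the following process. Take the pairs of colors in a fixed order, and for each pair add $(1-\beta)c_an$ edges, one at a time. Before each step raise $\theta$ continuously, if necessary, until~\eqref{eq:Q} holds. Then join a uniformly random admissible pair.

Positivity and girth are preserved at each step. The norm of $\mat Y_\pm-\theta$ is bounded by a constant $C_1$ in every state, so for $Q\ge2$ the shift never passes $C_1+1$. The claim therefore applies throughout.

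While $\theta$ is being raised, $\Phi$ falls at rate $\sum_\pm\tr\mat R_\pm^2\ge Qn$. Since $\Phi$ stays positive and there are $\Ord(n)$ steps, the final shift has expectation at most $[C_0+o(1)]/Q$. We fix $Q$ so large that, for large $n$, the final shift is at most $\epsilon/2$ with probability at least $\frac12$.

\subsection{The last edges}
Let $w>1/\epsilon$ be an integer. Below, $C_w$ denotes constants that depend on $w$ and the blueprint but not on $\beta$. At the end of the process, call a free stub \defn{crowded} if another free stub lies within distance $2w$ of it in $H$, and \defn{isolated} otherwise. We show first that, with probability tending to one, at most $C_w\beta^2n$ stubs are crowded.

Consider the process in which every pair is allowed. It can be generated by ordering the stubs of each color at random, joining the $j$th stub of color $a$ to the $j$th of color $\bar a$, and withholding the last fraction $\beta$ of the edges for each pair of colors. Given the complete pairing, any two edges are both withheld with probability at most $\beta^2$. Given $H$, the expected number of free stubs within distance $2w$ of their own partners is $\Ord(1)$. The expected number of crowded stubs is therefore at most $C_w\beta^2n$ for large $n$.

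A transposition in one ordering changes this number by a bounded amount. By Azuma's inequality for random permutations~\cite{McD}, it exceeds its mean by $\beta^2n$ with probability exponentially small in $n$. Our process forbids only a fraction $o(1)$ of the choices at each step, so it multiplies the probability of any outcome by at most $e^{o(n)}$. The bound on crowded stubs follows.

Fix an outcome satisfying this bound and $\theta\le\epsilon/2$. For small $\beta$, fewer than half of the free stubs of each color are crowded. Join each crowded stub to an isolated stub of the opposite color, and join the remaining isolated stubs in any way allowed by the colors. Every new edge has an isolated end. A cycle through that edge must continue from this end along more than $2w$ edges of $H$. The completed graph is therefore simple and has girth greater than $2w$.

It remains to bound its spectrum, for which we use the localization formula familiar from Schr\"odinger operators~\cite{CFKS}. Let $d_i$ be the distance from vertex $i$ to the nearest free stub of $H$, and put $\vartheta_i=\frac\pi2\min(1,d_i/w)$. For a unit vector $\mat x$, let $x_i'=x_i\cos\vartheta_i$ and $x_i''=x_i\sin\vartheta_i$. Then
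\begin{align}
&\mat x^T\mat A\mat x-\mat x'^T\mat A\mat x'-\mat x''^T\mat A\mat x''\nonumber\\
&\qquad=\sum_{ij}A_{ij}x_ix_j[1-\cos(\vartheta_i-\vartheta_j)],
\end{align}
which is at most $2\Delta/w^2$ in magnitude. The vector $\mat x-\mat x''$ is supported on at most $C_w\beta n$ vertices, so $(\mat b^T\mat x)^2/n$ and $(\mat b^T\mat x'')^2/n$ differ by at most $C_w\sqrt\beta$. Also $\mat W\mat x''=0$, so the terms in $\mat x''$ add up to $\mat x''^T\mat Y\mat x''\ge0$. Consequently
\begin{align}
&\mat x^T\bigl[Z+\theta\mp(\mat A-\mat b\mat b^T/n)\bigr]\mat x\nonumber\\
&\quad\ge\mat x'^T(Z+\theta\mp\mat A)\mat x'-2\Delta/w^2-C_w\sqrt\beta .
\label{eq:ims}
\end{align}

The support of $\mat x'$ lies in the balls of radius $w-1$ about the isolated stubs and in the union $\Gamma$ of such balls about the crowded stubs. These pieces are disjoint and no edge of $H$ joins two of them. We estimate their contributions to $\mat x'^T(Z+\theta\mp\mat A_H)\mat x'$ separately.

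By Section~\ref{sec:trees}, the ball about an isolated stub $u$ of color $a$ contributes at least $x_{i(u)}^2/\sigma_{\bar a}$, which is at least $\sigma_ax_{i(u)}^2$.

Let $\mat x_0$ be the restriction of $\mat x'$ to $\Gamma$. The vector $\mat W\mat x_0$ is supported on a fraction at most $C_w\beta$ of each $U_a$. By the Cauchy--Schwarz inequality, the finite-rank terms in $\mat Y-\mat Y_0$ thus contribute at most $C_w\beta$ in magnitude to its quadratic form. Since $\mat Y\succ0$, the contribution of $\Gamma$ is at least the sum of $\sigma_ax_{i(u)}^2$ over the crowded stubs, minus $C_w\beta$.

A new edge joins a stub $u$ of some color $a$ to an isolated stub $v$ of color $\bar a$. Its own contribution is covered by those of its ends, because
\begin{equation}
\sigma_ax_{i(u)}^2+x_{i(v)}^2/\sigma_a\mp2x_{i(u)}x_{i(v)}\ge0 .
\end{equation}
The right-hand side of~\eqref{eq:ims} is therefore at least $-2\Delta/w^2-C_w\sqrt\beta$. Choosing $w$ large and then $\beta$ small makes this at least $-\epsilon/2$. As $\theta\le\epsilon/2$, Proposition~\ref{prop:build} follows.

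\section{Colors of random depth}
\label{sec:depth}
We return to the tree $\mu$. Fix $z>\Lambda(\mu)$ and define $Z$ as in Section~\ref{sec:model}. There are $\delta>0$ and a local function $b$ such that
\begin{align}
Z-\mat A_T&\succeq\delta\quad\text{almost surely},\label{eq:H1}\\
Z\mp(\cA-bb^*)&\succeq0 .\label{eq:H2}
\end{align}
In the four modularity cases we take $b=k/\sqrt c$. For $\lambda_2$, choose $z'$ between $\Lambda(\mu)$ and $z$. The spectral subspace of $\cA$ above $z'$ has dimension at most one, so $z'-\cA+b_0b_0^*\succeq0$ for some $b_0\in\cV$, and we take a local $b$ close to $b_0$.

The \defn{edge ball} of depth $r$ consists of the vertices within distance $r$ of either end of an oriented edge. The usual way to reproduce $\mu$ is to color each stub by its edge ball of some fixed depth. Information then crosses an edge perfectly up to that depth and not at all beyond it, and we have no control over a mode concentrated at the cutoff. We will make the information fade gradually, at a rate that has the same effect as slowly increasing $Z$.

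\subsection{The resolvent of the tree}
For $s\ge0$, let $y^s(T,o)$ be the root entry of $(Z+s-\mat A_T)^{-1}$. Let $\sigma^s(T,o,v)$ be the corresponding entry at $v$ after the edge $ov$ is deleted, and let $\bar\sigma^s$ be its value on the reversed edge. The superscript $s$ is an index, which we omit when convenient. Schur's formula gives
\begin{equation}
\frac1{y}=Z+s-\sum_{v\sim o}\sigma,\qquad
\frac1{\bar\sigma}=\frac1y+\sigma .
\label{eq:cavity}
\end{equation}
Put $t=\sqrt{\sigma\bar\sigma}$, which is invariant under reversal. Then $y=\bar\sigma/(1-t^2)$, and so
\begin{equation}
y(T,o)\,\sigma=\frac{t^2}{1-t^2},\quad
\sqrt{y(T,o)y(T,v)}=\frac t{1-t^2}.
\label{eq:t}
\end{equation}

By~\eqref{eq:H1}, both $y$ and $\sigma$ lie between $1/(\max Z+s)$ and $1/(\delta+s)$, and $0\le-\partial\sigma/\partial s\le\sigma/\delta$. Hence $t^s$ is bounded away from~1, is decreasing and uniformly Lipschitz in $s$, and tends uniformly to zero as $s\to\infty$.

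Trees are bipartite, so~\eqref{eq:H1} also bounds the norm of $(Z+s)^{-1/2}\mat A_T(Z+s)^{-1/2}$ by $1-\delta/\max Z$. Expanding the resolvent in powers of this operator shows that $\sigma^s$, $t^s$, and $\sqrt{y^s}$ are uniform limits of local functions, uniformly in $s$.

For a self-adjoint operator $K$ on $\cE$ with $\|K\|<1$, define
\begin{equation}
\cH(K)=1-\cW^*K(1+K)^{-1}\cW .
\end{equation}
If $K=\pm t\cM$ then $K(1+K)^{-1}=(\pm t\cM-t^2)/(1-t^2)$. Equations~\eqref{eq:cavity} and~\eqref{eq:t} therefore give
\begin{equation}
\cH(\pm t^s\cM)=\sqrt{y^s}\,(Z+s\mp\cA)\sqrt{y^s}.
\end{equation}
This is the operator that appears in the weighted Ihara--Bass formula~\cite{WF,Anantharaman}. With $\ell_s=b\sqrt{y^s}$, Eq.~\eqref{eq:H2} implies
\begin{equation}
\cH(\pm t^s\cM)\pm\ell_s\ell_s^*\succeq0\quad\text{for every }s\ge0 .
\label{eq:family}
\end{equation}

\subsection{Slow variation with depth}
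Let $\alpha>0$ be small. In the rest of this section, constants in $\Ord(\cdot)$ depend only on $\Delta$, $\delta$, $Z$, and $b$. For $j\ge0$, let $P_j$ be conditional expectation on $\cE$ given the edge ball of depth $r+j$. Let $P_j'$ be conditional expectation on $\cV$ given the ball of radius $r+j$. Projections with negative indices are zero.

Take $r$ so large that $P_0'b=b$ and that, for every $s$, the functions $\sigma^s$, $t^s$, and $\sqrt{y^s}$ are uniformly within $\alpha$ of their images under $P_0$ or $P_0'$. Choose $J$ such that $t^{J\alpha}\le\alpha$, and put $t_j=P_0t^{j\alpha}$ for $j\le J$ and $t_j=0$ for $j>J$. These functions decrease with $j$, are invariant under reversal, and satisfy $|t_j-t^{j\alpha}|\le\alpha$. Both $\cM$ and multiplication by $t_j$ commute with every $P_i$. Define
\begin{equation}
\overline K=\sum_{j=0}^Jt_j\cM(P_j-P_{j-1}),
\end{equation}
and put $\chi=P_0'\sqrt{y^0}$ and $\ell=b\chi$. We claim that
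\begin{equation}
\widehat\cH:=\cH(\pm\overline K)\pm\ell\ell^*\succeq-\Ord(\sqrt\alpha).
\label{eq:slow}
\end{equation}

Let $\cE_j$ and $\cV_j$ be the ranges of $P_j-P_{j-1}$ and $P_j'-P_{j-1}'$. They give orthogonal decompositions of $\cE$ and $\cV$. An edge ball of depth $r+j$ contains the ball of radius $r+j$ about the root and is contained in the ball of radius $r+j+1$. Thus $\cW P_j'=P_j\cW P_j'$ and $\cW^*P_j=P_{j+1}'\cW^*P_j$, whence
\begin{equation}
\cW\cV_j\subset\cE_{j-1}\oplus\cE_j .
\label{eq:band}
\end{equation}
Since $\overline K$ preserves each $\cE_j$ and $\ell\in\cV_0$, the operator $\widehat\cH$ is block tridiagonal.

Let $f$ lie in the sum of at most $N$ consecutive spaces $\cV_j$, the first being $\cV_i$. On the spaces $\cE_j$ reached by $\cW f$, we have $\overline K=t_i\cM+\Ord(N\alpha)$. We may therefore replace $\overline K$ in $\av{f,\widehat\cH f}$ by $t_i\cM$, and then by $t^{i\alpha}\cM$, with error $\Ord(N\alpha)\|f\|^2$.

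We may also replace $\ell$ by $\ell_{i\alpha}$ with error $\Ord(\alpha)\|f\|^2$. If $i=0$ the two vectors are within $\Ord(\alpha)$ of each other. If $i>0$ both are within $\Ord(\alpha)$ of $\cV_0$, which is orthogonal to $f$. So~\eqref{eq:family} gives $\av{f,\widehat\cH f}\ge-\Ord(N\alpha)\|f\|^2$.

For general $f$, cut the indices into intervals of length $N$ with a uniformly random offset, allowing the first interval to be shorter. Two adjacent indices are separated with probability $1/N$. On average, the sum of the quadratic forms of the pieces of $f$ therefore differs from $\av{f,\widehat\cH f}$ by at most $2\|\widehat\cH\|\|f\|^2/N$. Taking $N=\lceil\alpha^{-1/2}\rceil$ proves~\eqref{eq:slow}.

\subsection{The blueprint}
Draw $(T,o)$ from $\mu$. Independently for each stub $(o,v)$ of the root, draw a \defn{tag} consisting of a fair bit and an independent level $L\in\{0,\ldots,J\}$ with
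\begin{equation}
\Pr(L\ge j)=\frac{t_j(T,o,v)}{t_0(T,o,v)}.
\label{eq:level}
\end{equation}
The color of the stub is its tag together with its edge ball of depth $r+L$. The opposite color has the same level, the other bit, and the reversed edge ball. The type of the root is the multiset of the colors of its stubs, and $\nu$ is the distribution of this type. We keep only colors and types of positive probability. Unimodularity and the symmetry of the $t_j$ give $c_a=c_{\bar a}$.

Each color determines the ball of radius $r$ about its vertex, and hence the values of $Z$, $b$, and $\chi$ there. Let $\sigma_a$ and $t_a$ be the values of $P_0\sigma^0$ and $t_0$ on color $a$. With these values, and with $\chi^2$ in place of $y$, Eqs.~\eqref{eq:cavity} and~\eqref{eq:t} hold at $s=0$ up to errors $\Ord(\alpha)$. In particular $\sigma_a\sigma_{\bar a}<1$ for small $\alpha$, and the two sides of~\eqref{eq:C1} agree up to $\Ord(\alpha)$.

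To check~\eqref{eq:C2}, write $f=\chi F$ and $F_a=\av{k_aF}/c_a$. Note that $\sum_ac_aF_a^2\le\Delta\av{F^2}$. Up to an error $\Ord(\alpha)\av{F^2}$, the left-hand side of~\eqref{eq:C2} is
\begin{equation}
\av{F^2}+\sum_ac_a\frac{t_a^2F_a^2\mp t_aF_aF_{\bar a}}{1-t_a^2}\pm\av{\ell F}^2 .
\label{eq:form}
\end{equation}

Let $\widehat\cE\supset\cE$ be the $L^2$ space of edge-rooted trees with a tag on the distinguished stub. Extend $\cM$ to it by keeping the level and flipping the bit. Let $\widehat P$ be conditional expectation given the color, and put $K=t_0\cM\widehat P$. The three factors commute.

Define $\psi\in\widehat\cE$ to be the expectation of $F$ given the edge-rooted tree and the tag of the distinguished stub. Then $\widehat P\psi$ takes the value $F_a$ on color $a$, so~\eqref{eq:form} equals
\begin{equation}
\av{F^2}-\|\psi\|^2+\av{\psi,(1\pm K)^{-1}\psi}\pm\av{\ell F}^2 .
\label{eq:form2}
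\end{equation}

Let $\overline F\in\cV$ be the expectation of $F$ given the rooted tree. The projection of $\psi$ onto $\cE$ is $\cW\overline F$. Given the tree the tags are independent, so the centered conditional expectations of $F$ on the individual tags are orthogonal. Bessel's inequality gives
\begin{equation}
\av{F^2}-\|\overline F\|^2\ge\|\psi\|^2-\|\cW\overline F\|^2 .
\label{eq:bessel}
\end{equation}

The distribution of the tag depends only on the edge ball of depth $r$. Hence, for $\phi\in\cE$, we have $\widehat P\phi=P_j\phi$ on the event $L=j$. By~\eqref{eq:level}, the compression of $K$ to $\cE$ is
\begin{equation}
\sum_{j=0}^J(t_j-t_{j+1})\cM P_j=\overline K .
\end{equation}
Now $\av{\psi,(1\pm K)^{-1}\psi}$ is the supremum over $\phi\in\widehat\cE$ of $2\av{\psi,\phi}-\av{\phi,(1\pm K)\phi}$. Restricting $\phi$ to $\cE$ gives
\begin{equation}
\av{\psi,(1\pm K)^{-1}\psi}\ge\av{\cW\overline F,(1\pm\overline K)^{-1}\cW\overline F}.
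\label{eq:compress}
\end{equation}
Equations~\eqref{eq:bessel} and~\eqref{eq:compress} show that~\eqref{eq:form2} is at least $\av{\overline F,\widehat\cH\overline F}$. By~\eqref{eq:slow}, the left-hand side of~\eqref{eq:C2} is thus at least $-\Ord(\sqrt\alpha)\av{f^2}$.

Given $\eta>0$, we replace $Z$ by $Z+\eta$ and keep all the other data. For small enough $\alpha$, both~\eqref{eq:C1} and~\eqref{eq:C2} then hold, and we have a blueprint.

It remains to check the local structure of a network built from it. We claim that, for $j\le r$, the unfolded branch beyond any stub agrees to depth $j$ with the far branch recorded in its color $a$. The partner stub has color $\bar a$, whose near branch is the far branch of $a$. The type of the partner's vertex arose from an actual tree. So this branch, cut at depth $j$, consists of that vertex's label together with the far branches of its other stubs, cut at depth $j-1$. The claim follows by induction on $j$. Applying it to all the stubs of a vertex shows that its unfolded ball of radius $r$ is the one recorded in its type.

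Proposition~\ref{prop:build} now supplies arbitrarily large simple graphs, of arbitrarily large girth, whose balls of radius $r$ have frequencies arbitrarily close to those of $\mu$, and for which
\begin{equation}
\pm\bigl(\mat A-\mat b\mat b^T/n\bigr)\preceq Z+2\eta .
\end{equation}
In the adjacency case this gives $\lambda_2(\mat A)\le z+2\eta$. In the modularity cases, the matrix in parentheses differs from $\mat B$ by a matrix whose norm vanishes as $2m/n\to c$. Letting $r\to\infty$, $\eta\to0$, and $z\downarrow\Lambda(\mu)$ along a diagonal sequence, and using part (a), completes the proof of Theorem~\ref{thm:main}.

\section{Networks with given degrees}
Suppose now that only a degree distribution $p$ on $\{1,\ldots,\Delta\}$ is prescribed. Let $\Lambda^*(p)$ be the infimum of $\liminf\Lambda(G_n)$ over all sequences of networks with degrees at most $\Delta$, sizes tending to infinity, and degree distributions tending to $p$. These networks may have any correlations and any number of short cycles.

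By a diagonal argument and compactness, some sequence attains the infimum and has convergent unfoldings. Its limit $\mu$ has degree distribution $p$, and $\Lambda(\mu)\le\Lambda^*(p)$ by Theorem~\ref{thm:main}(a). Part (b) gives the reverse inequality for every unimodular $\mu$ with this degree distribution. This proves the first assertion of the following result.

\begin{theorem}
\label{thm:degrees}
For every degree distribution $p$ on $\{1,\ldots,\Delta\}$ and each quantity in~\eqref{eq:five},
\begin{equation}
\Lambda^*(p)=\min_\mu\max\{\rho(\mu),\Lambda_{\rm mean}(\mu)\},
\end{equation}
where $\mu$ ranges over unimodular trees whose root degree has distribution $p$. There is an algorithm that, given rational $p$, computes $\Lambda^*(p)$ to any requested accuracy.
\end{theorem}

For the second assertion we give finite certificates on both sides of a rational threshold $z$. A blueprint with degree distribution $p$ and the corresponding $Z$, with $b=k/\sqrt c$ in the modularity cases, certifies that $\Lambda^*(p)\le z$. By Section~\ref{sec:depth} one exists whenever $z>\Lambda^*(p)$, since increasing $Z$ preserves~\eqref{eq:C1} and~\eqref{eq:C2}.

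For the other side, consider a distribution on tree balls of radius $r+1$, with root degree distribution $p$, whose weights on edge balls of depth $r$ are invariant under reversal. Call it feasible if $Z-\mat A\succeq0$ on every ball of positive probability and if $\Lambda_{\rm mean}$, computed using functions of radius $r$ only, is at most $z$.

If $\Lambda^*(p)\le z$, a minimizing tree gives a feasible distribution for every $r$. Conversely, feasible distributions for all $r$ have a subsequence converging to a unimodular $\mu$. This limit has $\Lambda(\mu)\le z$: a violation would be witnessed by one ball or by at most two local functions, and would persist along the subsequence. Thus $\Lambda^*(p)>z$ exactly when feasibility fails for some $r$.

Feasibility at a given radius, and the existence of a blueprint with given numbers of colors and types, are first-order statements about finitely many real numbers. They are decidable by Tarski's theorem~\cite{Tarski}. Enumerating both kinds of certificate gives upper and lower bounds that converge to $\Lambda^*(p)$. We make no claim about the running time.

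\subsection{Large degrees}
For the norm of the modularity matrix the minimum can be evaluated when degrees are large. Let $p$ give positive rational probabilities $p_j$ to finitely many degrees $d_j$, and let $q_j=p_jd_j/\sum_ip_id_i$. Define
\begin{equation}
z_*^2=\min_{x>\max_jd_j}x^2\sum_j\frac{q_j}{x-d_j},\qquad z_*>0 .
\label{eq:edge}
\end{equation}
The expression being minimized is the squared eigenvalue found in~\cite{NN} for a hub of degree $x$. Its minimum, where the hub eigenvalue meets the band, is the square of the band edge.

\begin{theorem}
Let $p^{(\omega)}$ be obtained from $p$ by multiplying all degrees by $\omega$, and let $\omega\to\infty$ through integers for which every $\omega q_j$ is an integer. Then, for $\Lambda=\|\mat B\|$,
\begin{equation}
\Lambda^*(p^{(\omega)})=[z_*+o(1)]\sqrt\omega .
\end{equation}
\end{theorem}

For the upper bound, take the tree in which a vertex of degree $k$ has exactly $kq_j$ neighbors of degree $\omega d_j$. It is unimodular, because edges from class $i$ to class $j$ have weight proportional to $q_iq_j$. The rooted tree is determined by its root degree, and $\cB=0$.

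Let $x$ attain the minimum in~\eqref{eq:edge} and put $h=z_*/x$. Then $z=z_*$ satisfies $z>d_jh$ for all $j$ and
\begin{equation}
h=\sum_j\frac{q_j}{z-d_jh},
\label{eq:NN}
\end{equation}
which is the self-consistent equation of~\cite{NN}. Apply Gaussian elimination to $\sqrt\omega z_*-\mat A$ on a finite subtree. By induction and~\eqref{eq:NN}, the pivot at a vertex of class $j$ is at least $\sqrt\omega(z_*-d_jh)>0$. Hence $\rho\le\sqrt\omega z_*$, and Theorem~\ref{thm:degrees} gives the upper bound.

For the lower bound, suppose that along a subsequence there are unimodular trees with degree distribution $p^{(\omega)}$ and with $\rho$ and $\|\cB\|$ at most $\sqrt\omega z'$. Fix $z>z'$ and let $g$ be $\sqrt\omega$ times the root entry of $(\sqrt\omega z-\mat A_T)^{-1}$. Then $1/z\le g\le1/(z-z')$ and $t^2=\Ord(1/\omega)$. With $h=\av{k,g}/c$, Eq.~\eqref{eq:cavity} gives
\begin{equation}
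\frac1g=z-\frac{\cA g}\omega+\Ord(\omega^{-1})
=z-\frac{kh}\omega-\frac{\cB g}\omega+\Ord(\omega^{-1}).
\end{equation}
The term $\cB g/\omega$ tends to zero in $L^2$. Along a further subsequence $h$ has a positive limit. This limit satisfies $z-d_jh\ge z-z'$ for every $j$, and by bounded convergence it solves~\eqref{eq:NN}. Putting $x=z/h$ in~\eqref{eq:edge} gives $z\ge z_*$. Since $z>z'$ was arbitrary, $z'\ge z_*$, which proves the theorem.

As an example, take degrees $\omega$ and $2\omega$ with probabilities $\frac14$ and $\frac34$, the proportions used in~\cite{NN}. The optimal norm is asymptotically $2.759\sqrt\omega$, to three decimals. The configuration model does not attain it when $n\to\infty$ at fixed $\omega$. Its limiting tree contains arbitrarily large balls in which all degrees equal $2\omega$, so Theorem~\ref{thm:main}(a) bounds its norm below by $2\sqrt{2\omega-1}\simeq2.828\sqrt\omega$.

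\section{Conclusions}
We have determined what a tree-like local structure, with bounded degrees and finitely many labels, forces on five extreme spectral quantities of a large network. In each case the answer is the larger of the spectral radius of the tree and the corresponding quantity for the mean operator. This characterizes the limits of expanders among such trees and gives the optimum for every bounded degree distribution. In the scaling limit of the last section, the band edge of Nadakuditi and Newman is the Alon--Boppana constant for the modularity norm: no wiring does better, and some wiring does as well.

Our results are asymptotic, and the networks are constructed along a sequence of sizes. We have not shown that one sequence optimizes all five quantities at once, or that it avoids gaps inside the spectrum. These questions remain open here, as does the extension to unbounded degrees.

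\end{document}
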